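# Optimal Committees Create Their Own Gap: Minimax Regret for Egalitarian Majority Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of the best equal-weight voting committee among $N$ independent experts with unknown competencies. There are exponentially many committees, and generic methods give regret $O(\sqrt{NT})$ over $T$ rounds. We show that if the best committee is correct with probability bounded away from $1/2$, then following the empirically best committee has regret $O(\sqrt{T\log N}+N\log T)$. Over long horizons, the best committee is therefore as cheap to learn as the best single expert. No separation between competencies is assumed. Instead, we prove that optimality itself forces a gap in the competencies around the last seat. We determine the minimax regret up to constants, jointly in $N$, $T$ and a guaranteed accuracy between $1/2$ and $3/4$. The effect is specific to egalitarian committees of unrestricted size: allowing weights, or capping the number of seats, brings the regret back to $\Theta(\sqrt{NT})$.

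## 1 Introduction

A majority vote of several experts can be more accurate than any of its members. Liu and Etesami [1] accordingly replace the usual benchmark of online learning, the best single expert, with the *optimal egalitarian committee* (OEC). This is the subset of experts, of any size, whose unweighted majority is most often correct. Their elimination algorithm has the regret bound $O(N\log T/\delta_{\rm sep}^2)$, where $\delta_{\rm sep}$ is at most the smallest distance between two competencies. Since $\delta_{\rm sep}\le 1/(N-1)$, this bound is at least of order $N^3\log T$.

**The Cost of a Collective Benchmark:** Competing with the best expert costs $\Theta(\sqrt{T\log N})$ [2]. Exponential weights over all committees gives $O(\sqrt{NT})$ [2]. It also gives $O(N/\Delta_{\min})$ when one committee leads all others by $\Delta_{\min}$ [3]. These are the best previous bounds we know for the OEC without separated competencies. The OEC is one of only $N$ prefixes of the true ranking, but that ranking is unknown, and many nearly tied experts might compete for the last seats. This raises the question: *is the best committee really harder to learn than the best expert?*

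**Key Contributions:**

> **A Forced Gap:** The cutoff of a large optimal committee cannot fall deep inside a cluster of nearly tied experts (Theorem 1).

> **Optimal Regret:** A parameter-free algorithm replaces $N$ by $\log N$ in the leading term of both bounds above (Theorem 2). Its worst-case regret is optimal, including the second-order term (Theorem 3).

> **A Separation:** Both a smaller and a larger class of voting rules are harder to learn than the class of all committees (Theorem 4).

For large $N$, $T\ge N$, and a benchmark of accuracy at least $3/4$, the results are as follows.

| Class of rules | Minimax regret |
|---|---|
| Committees with at most $N/4$ seats | $\Theta(\sqrt{NT})$ |
| All committees | $\Theta\big(\sqrt{T\log N}+N\log(2T/N)\big)$ |
| All weighted majority votes | $\Theta(\sqrt{NT})$ |

## 2 Problem Setting

There are $N\ge2$ experts. In each round, expert $i$ is correct with probability $p_i\in[0,1]$, independently across experts and rounds. Put $x_i=1$ if the expert is correct and $x_i=-1$ otherwise. We call $\gamma_i=\mathbb Ex_i=2p_i-1$ its *edge*.

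For a vector $a$ and a set $S$, write $a(S)=\sum_{i\in S}a_i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Egalitarian Majority Voting

A committee is a nonempty set $S\subseteq[N]$. It succeeds when more than half of its members are correct, and a fair coin decides ties. With $X_S=\sum_{i\in S}x_i$ and $\operatorname{sgn}0=0$, define

$$V(S)=\mathbb E\operatorname{sgn}X_S=2P_{\rm maj}(S)-1,\qquad r=\max_SV(S),\qquad \Delta(S)=r-V(S),\qquad\varepsilon=1-r.$$

An OEC thus has accuracy $(1+r)/2$. We write $V_\gamma$ when the edges need to be specified.

For even $|S|$, the value $V(S)$ is the average of $V(S\setminus\{i\})$ over $i\in S$. Also, $V$ is nondecreasing in every edge. Hence some OEC consists of the $k$ best experts for an odd $k$ [1, 4].

**Optimal Committee Size:** For known competencies, the effect of adding members was studied by Feld and Grofman [5] and by Karotkin and Paroush [6]. Cao et al. [4] compute the OEC in polynomial time. Revel, Lin and Halpern [7] compare sizes $k$ and $k+2$ exactly, and use this to bound the optimal size for several competency profiles. We need a second-order statement that holds for every profile and also covers committees that are only close to optimal.

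**Intuition for the Gap:** For weak experts, $V(S)$ is roughly an increasing function of $\gamma(S)/\sqrt{|S|}$. The sum of the $j$ largest edges therefore lies under a multiple of $\sqrt j$ and touches that curve at the optimal size. A cluster of tied experts makes this sum linear in $j$. A line segment cannot touch a strictly concave curve from below at an interior point of the segment.

To make this precise, let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For $0<r<1$, put $z=\Psi^{-1}(r)$. In the structural results and the upper bounds, label the experts so that $\gamma_1\ge\dots\ge\gamma_N$, and set

$$\beta_i=\max(\gamma_i,0),\qquad b_j=\beta_1+\dots+\beta_j.$$

**Definition 1 (Near-Optimal and Large Committees).** Fix a sufficiently small absolute constant $c_0$ and a sufficiently large absolute constant $K$. An odd committee $S$ is *near-optimal* if $\Delta(S)<c_0r\varepsilon$. It is *large* if $|S|>K\varepsilon^{-3/2}$.

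**Lemma 1 (Parabolic Envelope).** *Let $0<r<1$, and let $k$ be the size of a large near-optimal committee. Put $w=(k-1)/2$ and $\kappa=z/(8(2k)^{3/2})$. There are numbers $M,\tau$, depending only on $\gamma$ and $k$, such that:*

1. *$b_j\le M+\tau(j-k)-\kappa(j-k)^2$ whenever $k-w\le j\le\min(N,k+w)$.*
2. *$M-\beta(S)\le C_1\frac{\sqrt k}{\varepsilon}\big(\Delta(S)+\frac zk\big)$ whenever $|S|=k$, where $C_1$ is absolute.*
3. *$\beta_i\ge\tau+\kappa w/2$ for $i\le k-w$, and $\beta_i\le\tau-\kappa w/2$ for $i>k+w$.*

**Theorem 1 (Forced Gap).** *Let $0<r<1$, and suppose that the $k$ best experts form a large odd OEC. For every integer $d$ with $C\sqrt{k/\varepsilon}\le d\le\min\{(k-1)/2,\,N-k\}$,*

$$p_{k-d+1}-p_{k+d}\ge c\,r\,d/k^{3/2}.$$

(Both proofs are in Appendix A.3.)

This plays the role of a margin condition in classification [8], but here it is a consequence of optimality. The idea that stability depletes the states near a threshold is familiar from the Coulomb gap of Efros and Shklovskii [9].

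### 2.2 Weighted and Size-Capped Voting

A weighted majority vote with weights $\theta\in\mathbb R_+^N$ has value $\mathbb E\operatorname{sgn}\langle\theta,x\rangle$. Nitzan and Paroush [10] found the optimal weights for known competencies, and Berend and Kontorovich [11] analyzed estimated weights.

We also consider committees with at most $N/4$ seats. A cap of this kind arises in the targeted-$m$ setting of [1]. The class of all committees lies between these two classes.

## 3 Online Learning

In round $t$ the learner chooses a committee $S_t$, possibly at random. As in [1], it then observes which experts were correct.

**Definition 2 (Regret).** The regret relative to an OEC $S^*$ is

$$R_T=\sum_{t=1}^T\mathbb E\big[P_{\rm maj}(S^*)-P_{\rm maj}(S_t)\big]=\frac12\sum_{t=1}^T\mathbb E\Delta(S_t).$$

For either class of Section 2.2, both the learner and the benchmark are restricted to that class.

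### 3.1 Follow the Leading Committee (FLC)

**Algorithm 1 (FLC).** Play any single expert in round 1. After $n\ge1$ rounds:

1. Compute the empirical edges $\hat\gamma_i$ and sort the experts by them.
2. Compute $V_{\hat\gamma}$ for every prefix of odd length.
3. Play a prefix $\hat S$ of largest value.

This applies the offline method of [4] to the empirical competencies, so $\hat S$ maximizes $V_{\hat\gamma}$ over all committees. Successive convolutions evaluate all prefixes in $O(N^2)$ arithmetic operations.

Let $\Delta_{\min}$ be the smallest positive value of $\Delta$ on odd committees. If there is none, FLC has zero regret.

**Theorem 2 (Regret Bound for FLC).** *For all competencies and all $n\ge1$, we have $\mathbb E\Delta(\hat S)\le C\sqrt{N/n}$. If $r>0$, then also*

$$\mathbb E\Delta(\hat S)\le C\left(\sqrt{\frac{\log N}{n}}+\frac{N}{rn}\right),\tag{1}$$

*and for every $T$,*

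$$R_T\le C\min\left\{\sqrt{T\log N}+\frac Nr\log\Big(2+\frac{r^2T}N\Big),\quad\frac{\log N}{\Delta_{\min}}+\frac Nr\log\frac{2N}{\Delta_{\min}}\right\}.\tag{2}$$

*Sketch of Proof:* We linearize the estimation error uniformly over committees. For each size $k$, we bound the maximum over committees by a sum of independent thresholded terms. Its mean can only increase if all estimation errors are replaced by a suitable common error. A common error preserves the ranking, so Lemma 1 shows that its effect is quadratic. The remaining union bound is over only $N$ sizes. (See Appendix A.5.)

### 3.2 A Matching Lower Bound

**Theorem 3 (Minimax Regret).** *Let $N\ge2$, $T\ge1$ and $r_0\in[0,1/2]$, and put $\rho=\max\{r_0,\sqrt{N/T}\}$. Up to absolute constant factors,*

$$\inf_{\rm learners}\ \sup_{\gamma:\ r\ge r_0}R_T\ \asymp\ \min\left\{T,\ \sqrt{T\log N}+\frac N\rho\log\Big(1+\frac{\rho^2T}{N}\Big)\right\}.$$

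*FLC attains this rate without knowing $r_0$ or $T$.*

The regret is thus of order $\sqrt{NT}$ for $N\le T\le N/r_0^2$. Beyond that point, the part that is polynomial in $N$ grows only logarithmically in $T$. The case $r_0=0$ shows that some accuracy assumption is necessary.

*Sketch of Proof:* The first term is the cost of finding one weak expert to break ties between two strong ones. The second is the cost of ranking equally spaced experts near the cutoff. (See Appendix A.6.)

### 3.3 Weights and Seat Caps

**Theorem 4 (Separation).** *Let $N$ exceed an absolute constant. Consider either all weighted majority votes or all committees with at most $N/4$ seats. Over instances in which the best rule of the class has accuracy at least $3/4$, the minimax regret is $\Theta(\min\{T,\sqrt{NT}\})$.*

*Sketch of Proof:* With weights, many weak experts can jointly act as a tie-breaker. With a cap, the cutoff can be forced into a cluster. In both cases the learner must classify order $N$ nearly tied experts. (See Appendix A.7.)

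## 4 Conclusion

The freedom to choose the size of an egalitarian committee produces a margin at its cutoff. When the optimal accuracy is bounded away from $1/2$ and $T\ge N^2\log N$, this reduces the regret to the single-expert rate $\sqrt{T\log N}$.

There are some limitations. The upper bounds use independence and observation of all experts. The constants are not optimized, and we report no experiments. We also do not determine how much the regret improves as the optimal accuracy approaches $1$.

## Appendix A: Proofs for Core Theory

We use several established devices: characteristic-function estimates, the biased Fourier expansion [12], an offset form of the empirical optimality inequality [13], threshold bounds for maxima of sums [14], and the testing arguments of Le Cam, Fano and Assouad [15].

Write $v_i=1-\gamma_i^2$. For a committee $S$, write $\mu=\gamma(S)$, $\sigma^2=v(S)$ and $\Lambda=\sum_{i\in S}|\gamma_i|$.

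### A.1 Normal Approximation

The Berry–Esseen error $O(1/\sigma)$ is too large for our purpose. We need an error that is proportional to the edges.

**Lemma 2 (Normal Approximation).** *If $\sigma>0$, then*

$$|V(S)-\Psi(\mu/\sigma)|\le C\Lambda/\sigma^3,\qquad|\mathbb P(X_S=1)-\mathbb P(X_S=-1)|\le C/\sigma^2.$$

*Proof.* The characteristic function of $X_S$ is $\chi(t)=\prod_{j\in S}(\cos t+\mathrm i\gamma_j\sin t)$. For $|t|\le\pi/2$, factor $j$ has modulus $(1-v_j\sin^2t)^{1/2}\le e^{-v_jt^2/5}$.

Put $G(t)=e^{-\sigma^2t^2/2}\sin\mu t$, and note that $|\sin\mu t|\le\Lambda t$ for $t\ge0$. We claim that

$$|\operatorname{Im}\chi(t)-G(t)|\le C\Lambda t^3(1+\sigma^2t^2)e^{-\sigma^2t^2/5}\qquad(0\le t\le\pi/2).\tag{3}$$

For $t\le\pi/4$, an argument of $\chi(t)$ is $\sum_j\arctan(\gamma_j\tan t)=\mu t+O(\Lambda t^3)$. Also $\log|\chi(t)|=-\sigma^2t^2/2+O(\sigma^2t^4)$. Together these give (3).

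For $t\ge\pi/4$, telescoping the difference between $\chi$ and its conjugate gives $|\operatorname{Im}\chi(t)|\le C\Lambda e^{-\sigma^2t^2/5}$. The same bound holds for $|G(t)|$, so (3) follows again.

Let $h(t)=1/\sin t$ if $|S|$ is odd, and $h(t)=\cot t$ otherwise. For integers $x$ with the parity of $|S|$, the Dirichlet kernel identities give $\operatorname{sgn}x=\frac2\pi\int_0^{\pi/2}\sin(xt)h(t)\,dt$. Hence

$$V(S)=\frac2\pi\int_0^{\pi/2}\operatorname{Im}\chi(t)\,h(t)\,dt,\qquad\text{while}\qquad\Psi(\mu/\sigma)=\frac2\pi\int_0^\infty\frac{G(t)}t\,dt.$$

We have $|h(t)-1/t|\le Ct$ on $(0,\pi/2]$. By (3), the difference of these two expressions is at most

$$C\Lambda\int_0^\infty t^2(1+\sigma^2t^2)e^{-\sigma^2t^2/5}\,dt\le C\Lambda/\sigma^3.$$

For the second assertion we may assume that $|S|$ is odd. Then $\mathbb P(X_S=\pm1)=\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(t)e^{\mp\mathrm it}dt$. The difference is at most $C\int_0^\infty te^{-\sigma^2t^2/5}dt\le C/\sigma^2$. ∎

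### A.2 Bounds on the Edges

Assume $0<r<1$. Standard Gaussian tail estimates, including $\varepsilon\le e^{-z^2/2}$, give

$$r\le z,\qquad1+z\le C\varepsilon^{-1/8},\qquad\log(2/\varepsilon)\le C(1+z^2),\tag{4}$$

$$\Psi'(y)\ge c\varepsilon\quad\text{for }0\le y\le z+\frac1{1+z}.\tag{5}$$

In particular, the size $k$ of a large committee satisfies

$$(1+z)^2/(\varepsilon k)\le C/K.\tag{6}$$

**Lemma 3 (Edge Bounds).** *For every committee $S$ of size $k$:*

*(a) $V_\gamma(S)\le V_\beta(S)\le r$.*

*(b) $\beta(S)\le Cz\sqrt k$.*

*(c) If $k$ is odd and $V_\gamma(S)>0$, then $\Lambda\le C(1+z)\sqrt k$.*

*Proof.* Singletons are committees, so every $\beta_i\le r<1$.

(a) The first inequality is monotonicity. Let $A=\{i\in S:\gamma_i>0\}$. Under $\beta$, we have $X_S=X_A+Y$ with $Y$ independent and symmetric.

The probability that exactly $j$ members of $A$ are correct is proportional to $\binom{|A|}{j}$ times the average, over $j$-subsets, of the product of the odds $p_i/(1-p_i)$. These odds are at least $1$, so the average is nondecreasing in $j$. Thus $\mathbb P(X_A=x)\ge\mathbb P(X_A=-x)$ for $x>0$, and

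$$V_\beta(S)=\sum_{x>0}\big[\mathbb P(X_A=x)-\mathbb P(X_A=-x)\big]\,\mathbb E\operatorname{sgn}(x+Y)\le V_\gamma(A)\le r,$$

where $V(\emptyset)=0$.

(b) Put $y=\beta(S)/\sqrt k$. Part (a) and Hoeffding's inequality give $\varepsilon\le2e^{-y^2/2}$. By (4), this settles the case $r\ge1/2$.

If $r<1/2$, then $y\le2$, and the variance of $X_S$ under $\beta$ lies in $[3k/4,k]$. Lemma 2 gives $cy\le\Psi(y)\le r+Cy/k$. Hence $y\le Cr$ once $k$ exceeds an absolute constant. For smaller $k$, use $y\le r\sqrt k$.

(c) Since $\mathbb P(X_S>0)>1/2$, Cantelli's inequality gives $\mu\ge-\sqrt k$. Now use $\Lambda=2\beta(S)-\mu$ and (b). ∎

### A.3 Proof for Lemma 1 and Theorem 1

In this subsection $\sigma(A)^2=\sum_{i\in A}(1-\beta_i^2)$ and $\sigma_j=\sigma([j])$. The constants $c,C$ do not depend on $c_0$ or $K$. Put $\omega=z/(\varepsilon\sqrt k)$.

**Comparison with a Square Root:** Let $k/2\le|A|\le2k$. Lemma 3(b) and (6) give $|A|/2\le\sigma(A)^2\le|A|$. By Lemmas 2 and 3, the number $y=\beta(A)/\sigma(A)\ge0$ satisfies

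$$r-\Delta(A)-Cz/k\le\Psi(y)\le r+Cz/k.$$

If $y\ge z+1/(1+z)$, then (5) gives $c\varepsilon/(1+z)\le Cz/k$. This contradicts (6) for large $K$. So (5) applies between $y$ and $z$, and we obtain

$$-C\omega\le z\sigma(A)-\beta(A)\le C\sqrt k\,\Delta(A)/\varepsilon+C\omega.\tag{7}$$

**Part 1:** For $i\ge k/2$, we have $\beta_i\le b_i/i\le Cz/\sqrt k$. Thus $\sigma_j^2=\sigma_k^2+j-k+O(z^2)$ for $j$ in the stated range. Here $0<\sigma_k^2+j-k\le2k$ and $\sigma_j^2\ge k/4$. Taylor's theorem for the square root gives

$$\sigma_j\le\sigma_k+\frac{j-k}{2\sigma_k}-\frac{(j-k)^2}{8(2k)^{3/2}}+\frac{Cz^2}{\sqrt k}.$$

By (7), $b_j\le z\sigma_j+C\omega$. By (4), $z^3/\sqrt k\le C\omega$. Part 1 follows with $\tau=z/(2\sigma_k)$ and $M=z\sigma_k+C\omega$.

**Part 2:** The $\beta_i$ are nonnegative and sorted, so $\sigma(S)\ge\sigma_k$ when $|S|=k$. Apply the upper bound in (7).

**Part 3:** By monotonicity, $[k]$ is near-optimal. Part 2 gives

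$$M-b_k\le C(c_0+1/K)z\sqrt k\le\kappa w^2/2,$$

for suitable $c_0$ and $K$, because $\kappa w^2\ge cz\sqrt k$. For $1\le d\le w$, part 1 yields

$$\beta_{k-d+1}\ge\frac{b_k-b_{k-d}}d\ge\tau+\kappa d-\frac{M-b_k}d,\qquad\beta_{k+d}\le\frac{b_{k+d}-b_k}d\le\tau-\kappa d+\frac{M-b_k}d,\tag{8}$$

the latter when $k+d\le N$. Taking $d=w$ proves part 3.

**The Forced Gap:** If $[k]$ is optimal, part 2 gives $M-b_k\le C\omega$. This is at most $\kappa d^2/2$ when $d\ge C\sqrt{k/\varepsilon}$. Then (8) gives $\beta_{k-d+1}-\beta_{k+d}\ge\kappa d$. In particular $\gamma_{k-d+1}=\beta_{k-d+1}>0$, while $\gamma_{k+d}\le\beta_{k+d}$. Since $z\ge r$, Theorem 1 follows. ∎

### A.4 Linearizing the Estimation Error

Fix $n\ge N$. Put $\xi=\hat\gamma-\gamma$ and $\eta_i=\xi_i/\sqrt{v_i}$. If $v_i=0$, then $\xi_i=0$ almost surely, and we set $\eta_i=0$. Thus $\|\xi\|_2\le\|\eta\|_2$ and $\mathbb E\|\eta\|_2^2\le N/n$.

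**Lemma 4 (Uniform Linearization).** *There is a random variable $Q\ge0$ with $\mathbb EQ\le N/n$ such that, for every $f:\{\pm1\}^N\to[-1,1]$, the linear term $Z_f=\sum_i\xi_i\,\partial_{\gamma_i}\mathbb E_\gamma f$ satisfies*

$$|\mathbb E_{\hat\gamma}f-\mathbb E_\gamma f-Z_f|\le Q,\qquad|Z_f|\le\sqrt{\operatorname{Var}_\gamma f}\;\|\eta\|_2.$$

*Proof.* Fix the deterministic coordinates. Expand $f$ in the orthonormal basis $\prod_{i\in A}(x_i-\gamma_i)/\sqrt{v_i}$. Under $\hat\gamma$, this basis function has mean $\prod_{i\in A}\eta_i$. The terms with $|A|=1$ sum to $Z_f$. Cauchy–Schwarz and Parseval give both inequalities, with $Q^2=\sum_{|A|\ge2}\prod_{i\in A}\eta_i^2$. By independence,

$$\mathbb EQ^2\le\sum_{j\ge2}(N/n)^j/j!\le(N/n)^2.\qquad∎$$

For an odd committee and $f=\operatorname{sgn}X_S$, the linear term is

$$Z(S)=\sum_{i\in S}I_i\xi_i,\qquad I_i=\mathbb P(X_{S\setminus\{i\}}=0).$$

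**Lemma 5 (Nearly Equal Influences).** *Let $S$ be near-optimal of size $k$. There is $a_S\in[0,C\sqrt{\varepsilon/k}]$ with $\sum_{i\in S}|I_i-a_S|\le C$. If $S$ is not large, one can take $a_S=0$.*

*Proof.* We have $V(S)>0$ and $\mathbb P(X_S<0)=(\varepsilon+\Delta(S))/2\le\varepsilon$. Hölder's inequality and $\|X_S-\mu\|_4\le C\sqrt k$ give

$$\sum_{i\in S}v_iI_i=\mathbb E[(X_S-\mu)\operatorname{sgn}X_S]=-2\mathbb E[(X_S-\mu)\mathbf 1_{X_S<0}]\le C\sqrt k\,\varepsilon^{3/4}.\tag{9}$$

Suppose that $S$ is large. Lemma 3(c) and (6) give $\sigma^2\ge k-\Lambda\ge k/2$. Take $a_S=\sum_iv_iI_i/\sigma^2$, which is in the required range by (9). For distinct $i,j\in S$, put $Y=X_{S\setminus\{i,j\}}$. Then

$$I_i-I_j=(p_j-p_i)\big[\mathbb P(Y=-1)-\mathbb P(Y=1)\big].$$

Lemma 2 bounds this by $C/k$ in absolute value. Hence $|I_i-a_S|\le C/k$.

Now suppose that $k\le K\varepsilon^{-3/2}$. Note that $(1-p_i)I_i\le\mathbb P(X_S=-1)\le\varepsilon$. We split $S$ into three groups.

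- Members with $|\gamma_i|\le1/2$ contribute at most $C$ to $\sum_iI_i$, by (9).
- At most $2\Lambda$ members have $\gamma_i<-1/2$, and each has $I_i\le2\varepsilon$. They contribute at most $C(1+z)\varepsilon\sqrt k\le C$, by (4).
- At most $Cz^2$ members have $\gamma_i>1/2$, by Lemma 3(b). For $i\ge3$, the error probability of the committee $\{1,2,i\}$ lies between $\varepsilon/2$ and $3(1-p_i)^2$. Hence $I_i\le\sqrt{6\varepsilon}$. This group contributes at most $2+Cz^2\sqrt\varepsilon\le C$. ∎

### A.5 Proof for Theorem 2

Both one-round bounds are trivial for $n<N$, so let $n\ge N$. Fix an odd OEC $S^*$. Empirical optimality and Lemma 4 give

$$\Delta(\hat S)\le Z(\hat S)-Z(S^*)+2Q.\tag{10}$$

Since $\mathbb EZ(S^*)=0$, we get $\mathbb E\Delta(\hat S)\le3\sqrt{N/n}$. This argument applies to the empirical maximizer in any class of voting rules.

Now let $r>0$ and $B=\sqrt{\log N/n}$. We prove that there are nonnegative random variables $Y_1,Y_2$ with

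$$\Delta(\hat S)\le Y_1+Y_2,\qquad\mathbb EY_1^4\le CB^4,\qquad\mathbb EY_2\le\frac{CN}{rn}.\tag{11}$$

This implies (1). Doubling (10) and rearranging gives

$$\Delta(\hat S)\le\max_{S\text{ odd}}\big[2Z(S)-\Delta(S)\big]+2|Z(S^*)|+4Q.\tag{12}$$

Hoeffding's inequality gives $\mathbb E\|\xi\|_\infty^8\le CB^8$ and $\mathbb E\,\xi(S^*)^4\le C|S^*|^2/n^2$. If $r<1$, Lemma 5 then gives $\mathbb EZ(S^*)^4\le CB^4$. If $r=1$, then $Z(S^*)=0$ by Lemma 4, and no committee is near-optimal. It remains to bound the maximum in (12).

**Committees That Are Not Near-Optimal:** Here $\varepsilon\le\Delta(S)/(c_0r)$, so

$$\operatorname{Var}(\operatorname{sgn}X_S)\le2(\varepsilon+\Delta(S))\le4\Delta(S)/(c_0r).$$

Lemma 4 and the AM–GM inequality give $2Z(S)-\Delta(S)\le C\|\eta\|_2^2/r$.

**Near-Optimal Committees That Are Not Large:** Lemma 5 gives $2Z(S)-\Delta(S)\le C\|\xi\|_\infty$. The same bound holds for large near-optimal $S$ with $\xi(S)\le0$.

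**The Remaining Committees:** Let $S$ be large and near-optimal, with $|S|=k$ and $\xi(S)>0$. By Lemma 5,

$$2Z(S)\le\alpha\,\xi(S)+C\|\xi\|_\infty,\qquad\alpha=C_2\sqrt{\varepsilon/k},$$

with $C_2$ absolute. Take $M,\tau,\kappa,w$ from Lemma 1, and set

$$\nu=\min\{1,kB/z\},\qquad\lambda=\frac{\nu\sqrt\varepsilon}{C_1C_2}.$$

These quantities are deterministic and depend on $S$ only through $k$. They satisfy

$$\frac{\nu z}k\le B,\qquad\frac{\alpha}{\lambda\kappa}\le\frac{Ck}{\nu z}\le C\Big(\frac kr+\frac1B\Big).\tag{13}$$

Part 2 of Lemma 1 gives $\Delta(S)\ge\nu\Delta(S)\ge\alpha\lambda(M-\beta(S))-B$. With $y_i=\xi_i+\lambda(\beta_i-\tau)$, we obtain

$$2Z(S)-\Delta(S)\le\alpha\big[y(S)+\lambda(\tau k-M)\big]+B+C\|\xi\|_\infty.\tag{14}$$

Partition $[N]$ into $U=\{i\le k-w\}$, $J=\{k-w<i\le k+w\}$ and $L=\{i>k+w\}$. Define

$$W_k=\sum_{i\in U}y_i+\sum_{i\in J}(y_i)_++\lambda(\tau k-M).$$

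The bracket in (14) is at most $W_k-y(U\setminus S)+y(S\cap L)$.

By part 3 of Lemma 1, each term $-y_i$ with $i\in U$, and each term $y_i$ with $i\in L$, is at most

$$|\xi_i|-\frac{\lambda\kappa w}2\le\frac{\xi_i^2}{2\lambda\kappa w}.$$

At most $2k$ such terms occur. Using (13) and $w\ge k/3$, we conclude that

$$2Z(S)-\Delta(S)\le\alpha W_k+C\Big(\frac{\|\xi\|_2^2}r+\frac{\|\xi\|_\infty^2}B+\|\xi\|_\infty+B\Big).\tag{15}$$

The right side depends on $S$ only through its size.

**The Mean of $W_k$:** Let $\zeta$ be $2/n$ times a sum of $n$ independent fair signs, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=4/n$.

Replacing a centered variable in $[-2,2]$ by a uniform variable on $\{\pm2\}$ cannot decrease the mean of a convex function. Doing this for each of the $n$ observations shows that $\mathbb Eg(\xi_i)\le\mathbb Eg(\zeta)$ for every convex $g$.

Each summand of $W_k$ is a convex function of one $\xi_i$. By linearity of expectation, we may therefore replace every $\xi_i$ by the *same* variable $\zeta$. After this replacement the $y_i$ are nonincreasing in $i$, so the positive terms in $J$ form a prefix. With $j$ ranging as in part 1 of Lemma 1,

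$$\begin{aligned}\mathbb EW_k&\le\mathbb E\max_j\big[j\zeta+\lambda\big(b_j-M-\tau(j-k)\big)\big]\\&\le\mathbb E\Big[k\zeta+\max_{d\in\mathbb R}\big(d\zeta-\lambda\kappa d^2\big)\Big]=\frac1{n\lambda\kappa}.\end{aligned}$$

By (13) and $1/(nB)\le2B$, we get $\alpha\mathbb EW_k\le C(N/(rn)+B)$.

**The Fluctuation of $W_k$:** This variable depends on at most $2kn$ independent observations. Changing one of them changes $W_k$ by at most $2/n$. McDiarmid's inequality gives

$$\mathbb P\big(W_k-\mathbb EW_k\ge u\sqrt k\big)\le e^{-nu^2/4}\qquad(u\ge0).$$

There are at most $N$ sizes, so $H=\max_k(W_k-\mathbb EW_k)_+/\sqrt k$ satisfies $\mathbb EH^4\le CB^4$. Set $H=0$ if no size occurs.

Combining the three cases in (12) proves (11), with

$$Y_1=C\Big(|Z(S^*)|+H+B+\|\xi\|_\infty+\frac{\|\xi\|_\infty^2}B\Big),\qquad Y_2=C\Big(Q+\frac{\|\eta\|_2^2}r+\frac N{rn}\Big).$$

**Summing over Rounds:** Let $0<s\le r$. Use the bound $C\sqrt{N/n}$ for $n\le N/s^2$, and (1) afterwards. This gives

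$$R_T\le C\Big(\sqrt{T\log N}+\frac Ns\log\Big(2+\frac{s^2T}N\Big)\Big).\tag{16}$$

Taking $s=r$ proves the first bound in (2).

For the second bound, $\Delta(\hat S)$ is either $0$ or at least $\Delta_{\min}$. Thus (11) implies $\Delta(\hat S)\le2Y_2+(2Y_1)^4/\Delta_{\min}^3$. Together with (1), this gives

$$\mathbb E\Delta(\hat S)\le\frac{CN}{rn}+C\min\Big\{B,\frac{B^4}{\Delta_{\min}^3}\Big\}.$$

Splitting at $n=\log N/\Delta_{\min}^2$ shows that the second term sums to at most $C\log N/\Delta_{\min}$. Up to $n_0=(2N/\Delta_{\min})^6$, the first term sums to at most $C(N/r)\log(2N/\Delta_{\min})$.

For $n>n_0$, use that $V$ is $1$-Lipschitz in each edge, so $\Delta(\hat S)\le2N\|\xi\|_\infty$. Hence

$$\mathbb E\Delta(\hat S)\le\frac{\mathbb E\Delta(\hat S)^4}{\Delta_{\min}^3}\le\frac{CN^6}{n^2\Delta_{\min}^3}.$$

These terms sum to at most $C$. ∎

### A.6 Proof for Theorem 3

Theorem 2 gives $R_T\le C\min\{T,\sqrt{NT}\}$. This is the upper bound when $\rho=\sqrt{N/T}$. Otherwise apply (16) with $s=r_0$.

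For the lower bounds, write $R^*$ for the minimax regret. We use two facts.

- Two signs with means $g,g'\in[-3/4,3/4]$ have Kullback–Leibler divergence at most $3(g-g')^2$.
- If only experts $1$ and $2$ have nonzero edges, both positive, then every odd function $f$ with values in $[-1,1]$ satisfies

$$\tfrac12\big(\mathbb E_{(\gamma_1,\gamma_2)}f+\mathbb E_{(\gamma_2,\gamma_1)}f\big)\le\tfrac12(\gamma_1+\gamma_2).\tag{17}$$

To see (17), average out the other coordinates. The outcomes $(1,-1)$ and $(-1,1)$ then cancel, and $p_1p_2-(1-p_1)(1-p_2)=(\gamma_1+\gamma_2)/2$.

**Two Strong Experts:** Consider the edges $(\frac12+\delta,\frac12,0,\dots,0)$ and the instance with the first two entries exchanged. By (17), the two values of $\Delta(S)$ sum to at least $\delta$ for every $S$.

For $\delta=c/\sqrt T$, Pinsker's inequality bounds the total variation between the two laws of the data by $1/2$. Averaged over the two instances, $\mathbb E\Delta(S_t)\ge\delta/4$ in each round. Hence $R^*\ge c\sqrt T$.

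Since $\log(1+x^2)\le x$ for $x\ge0$, this proves the theorem for bounded $N$. From now on, $N$ exceeds a large absolute constant.

**A Hidden Tie-Breaker:** Let $\delta=c\min\{1,\sqrt{\log N/T}\}$, and choose $j$ uniformly from $\{3,\dots,N\}$. Set $\gamma_1=\gamma_2=1/2$ and $\gamma_j=\delta$, with all other edges zero. Then $V(\{1,2,j\})=1/2+3\delta/8$.

Let $\mathbb E_0$ refer to $\delta=0$, and put $D_j(S)=\mathbb E_0[x_j\operatorname{sgn}X_S]$. Since $V$ is affine in $\gamma_j$, (17) gives $V(S)\le1/2+\delta D_j(S)$. Bessel's inequality gives $\sum_{j\ge3}D_j(S)^2\le1$.

Consider the event $E=\{D_j(S_t)\ge1/4\}$. If the data are drawn with $\delta=0$, independently of $j$, its probability is at most $16/(N-2)$. The true joint law of $j$ and the data has divergence at most $3T\delta^2$ from this reference law. By Fano's inequality,

$$\mathbb P(E)\le\frac{3T\delta^2+\log2}{\log((N-2)/16)}\le\frac12.$$

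Outside $E$ we have $\Delta(S_t)\ge\delta/8$. Therefore

$$R^*\ge c\min\{T,\sqrt{T\log N}\}.\tag{18}$$

**Equally Spaced Experts:** Let $s=\min\{\rho,1/2\}\ge r_0$ and $u=4s$. Assign the edges

$$\frac u{\sqrt N}\Big(1-\frac{j-1/2}N\Big),\qquad j=1,\dots,N,$$

to the experts by a uniformly random permutation. For $|S|=k$, put $y_S=\gamma(S)/\sqrt k\in[0,2]$. Since $\sigma^2=k(1-O(u^2/N))$, Lemma 2 gives

$$|V(S)-\Psi(y_S)|\le Cu/\sqrt{kN}.\tag{19}$$

For the $k$ best experts, $y_S=u\psi(k/N)$, where $\psi(x)=\sqrt x\,(1-x/2)$. On $[0,1]$, this function has its maximum $\psi^*>1/2$ at $2/3$, and $\psi^*-\psi(x)\ge c(x-2/3)^2$.

Let $A^*$ consist of the best $k^*=\lfloor2N/3\rfloor$ experts. By (19) and concavity of $\Psi$ on $[0,\infty)$,

$$r\ge V(A^*)\ge\Psi(u\psi^*)-Cu/N\ge2s\Psi(1)-Cs/N\ge s.$$

So all these instances are admissible.

If $S$ has $m$ members outside the best $k$, its sum of ranks exceeds the minimum by at least $m^2$. Hence $y_S\le u\psi(k/N)-um^2/N^2$. Also $|S\triangle A^*|\le2m+|k-k^*|$. Since $\Psi'\ge c$ on $[0,2]$, we obtain

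$$\Delta(S)\ge cu\,\frac{|S\triangle A^*|^2}{N^2}-\frac{Cu}N.\tag{20}$$

For $k\ge N/3$, this follows directly from (19). For $k<N/3$, we have $|S\triangle A^*|\ge N/3-1$, and the first term absorbs the error $Cu/\sqrt N$ from (19).

Fix a round $t$, and let

$$\ell=\Big\lfloor\min\Big\{\frac N3,\ \frac{cN^{3/2}}{u\sqrt t}\Big\}\Big\rfloor.$$

For $1\le j\le\ell$, pair rank $k^*-\ell+j$ with rank $k^*+j$. The edges in a pair differ by at most $c/\sqrt t$. Exchanging the two experts therefore changes the law of the past data by at most $1/2$ in total variation.

For any fixed $S$, the numbers of membership errors on this pair relative to $A^*$, before and after the exchange, sum to $2$. The prior is invariant under the exchange. Each pair thus contributes at least $1/2$ expected errors, and $\mathbb E|S_t\triangle A^*|^2\ge\ell^2/4$.

If $t\le c'N^2/s^2$ for a small absolute $c'$, then $\ell^2/N$ is large enough to absorb the last term of (20). For these rounds,

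$$\mathbb E\Delta(S_t)\ge c\min\{s,N/(st)\}.$$

Summing up to $T'=\min\{T,\lfloor c'N^2/s^2\rfloor\}$ gives $R^*\ge c(N/s)\log(1+s^2T'/N)$.

If $T'<T$, replacing $T'$ by $T$ increases $(N/s)\log(1+s^2T'/N)$ by at most $(N/s)\log(T/T')\le C\sqrt T$. We already know that $R^*\ge c\sqrt T$. In all cases, therefore,

$$R^*\ge c\,\frac Ns\log\Big(1+\frac{s^2T}N\Big).\tag{21}$$

If $\rho\le1/2$, then (18) and (21) prove the theorem. If $\rho>1/2$, then $T<4N$, and (21) gives $R^*\ge cT$. ∎

### A.7 Proof for Theorem 4

The upper bounds follow from the remark after (10).

For the lower bounds, let $\delta=c_3/\sqrt{\max\{N,T\}}$, with $c_3\le1/4$ to be chosen. Start from edges $\gamma^0$ and a set $J$ on which $|\gamma_j^0|\le1/4$. For $j\in J$, put $\gamma_j=\gamma_j^0+\delta e_j$, where the $e_j$ are independent fair signs.

**The Learner's Gain:** Given the past, the $e_j$ are independent. Their posterior means $\bar e_j$ are also independent random variables. Let $P_\pm$ be the laws of expert $j$'s history given $e_j=\pm1$. Then

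$$\mathbb E\bar e_j^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathrm{KL}(P_+\|P_-)\le12c_3^2.$$

By multilinearity, the conditional expected value of the learner's rule $f$ is $\mathbb E_{\gamma^0+\delta\bar e}f$, with $\bar e_j=0$ outside $J$. The expansion used in Lemma 4 gives

$$|\mathbb E_{\gamma^0+\delta\bar e}f-\mathbb E_{\gamma^0}f|^2\le\prod_{j\in J}(1+2\delta^2\bar e_j^2)-1.$$

The right side has mean at most $Cc_3^2\delta^2N$. In each round, the learner's expected value therefore exceeds the class optimum at $\gamma^0$ by at most $Cc_3\delta\sqrt N$.

**The Benchmark's Gain:** Let $m$ be the largest odd integer at most $N/4$. Let $F(g)$ be the value of a committee of $m$ experts with common edge $g$. For $|g|\le3/\sqrt m$,

$$F'(g)=m\binom{m-1}{(m-1)/2}2^{1-m}(1-g^2)^{(m-1)/2}\asymp\sqrt N.$$

In both constructions below, at least $m$ of the signs $e_j$ are positive with probability tending to $1$ as $N$ grows.

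*Weighted votes.* Take $\gamma^0=(\frac12,\frac12,0,\dots,0)$ and $J=\{3,\dots,N\}$. By (17), the optimum at $\gamma^0$ is $1/2$. Expert $1$ alone attains $1/2$ in every perturbed instance. When $m$ signs are positive, give weight $1$ to those $m$ experts and weight $N$ to each of experts $1$ and $2$. This rule has value $\frac12+\frac38F(\delta)$.

*Capped committees.* Take $J=[N]$ and $\gamma_j^0=a=2/\sqrt m$. For equal positive edges, accuracy increases with odd committee size, so the optimum at $\gamma^0$ is $F(a)$. When $m$ signs are positive, the perturbed optimum is at least $F(a+\delta)$. It is always at least $F(a-\delta)\ge F(1/\sqrt m)$. The last quantity tends to $\Psi(1)>1/2$.

In both cases, every instance has optimal accuracy at least $3/4$ for large $N$. The expected optimum exceeds the optimum at $\gamma^0$ by at least $c\delta\sqrt N$, with $c$ independent of $c_3$. For small $c_3$, the regret is therefore at least

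$$cT\delta\sqrt N\asymp\min\{T,\sqrt{NT}\}.\qquad∎$$
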